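# Stable Extensions of Representations for Off-Policy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh and Bellemare (2020) proved that off-policy TD(0) is stable on orthogonal features whose span is invariant, or very nearly invariant, under the transition matrix. Features chosen for their approximation quality need not have this property, and enlarging them until they do can be very costly. We show that invariance can be dispensed with. For every finite Markov decision process, policy, and fully supported data distribution, any $d$ features extend to a stable orthogonal representation with $O(d\log(2CH)\log^4(2H))$ features, where $H$ is the effective horizon and $C$ is the concentrability coefficient. On the extension, unweighted TD(0) has the on-policy eigenvalue and approximation guarantees up to constants, for all rewards at once. We prove that $\Omega(d\log(CH))$ features can be necessary, so the bound is optimal up to the factor $\log^4(2H)$. We also strengthen the approximate invariance theorem itself, removing diagonalizability and enlarging its threshold.

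## 1 Introduction

Temporal-difference learning with linear features can diverge when the data is not generated by the policy under evaluation (Baird, 1995; Tsitsiklis & Van Roy, 1997). Even when a fixed point exists, it can be arbitrarily worse than the best approximation the features offer (Kolter, 2011). Most remedies change the algorithm. Ghosh and Bellemare (2020) proposed changing the representation, and showed that orthogonal features are stable when their span is close enough to being invariant under the transition matrix.

Their analysis leaves a tension between stability and expressiveness. Representations with good approximation properties, such as singular vectors of the successor representation, may be unstable, while the guaranteed ones are dictated by the dynamics. In this paper we ask how real this tension is. *Given arbitrary features, how many must be added before an orthogonal basis of the result is stable?*

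We find that the worst-case overhead is logarithmic in the distribution shift, polylogarithmic in the horizon, and otherwise independent of the number of states. The upper bound (Theorem 4.1) assumes nothing about the transition matrix, the rewards, or the given features. The lower bound (Theorem 4.2) shows that its dependence on dimension and distribution shift is optimal. By comparison, extending a single feature to meet the approximate invariance condition can require a number of features linear in the horizon.

The mechanism is a second closure property. A span can be stable because it is nearly closed under the dynamics, or because it is nearly closed under multiplication by a suitable weight function. It suffices that the product of the two defects be small (Theorem 3.1), a result that contains both invariance theorems of Ghosh and Bellemare. The second kind of closure turns out to be cheap to enforce.

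## 2 Background

We fix a finite Markov decision process and a policy $\pi$, and refer to the $n$ state-action pairs simply as states. Let $P$ be the transition matrix of $\pi$, let $\gamma\in(0,1)$ be the discount factor, and put
$$H=\frac1{1-\gamma},\qquad A=I-\gamma P,\qquad \Psi=A^{-1}.$$
A reward $r\in\mathbb R^n$ has value function $Q^\pi=\Psi r$.

Products and quotients of vectors are entrywise. For a positive vector $\omega$ we write $\langle u,v\rangle_\omega=\sum_i\omega_iu_iv_i$, with norm $\|\cdot\|_\omega$. For a set of states $B$, $1_B$ is its indicator and $\mathbb R^B$ is the space of vectors supported on it. Logarithms are natural unless marked, and $O(\cdot)$ hides only absolute constants.

### 2.1 Off-Policy Temporal Difference Learning

States are drawn from a data distribution $\xi$ with full support, and $\Xi=\operatorname{diag}(\xi)$. A representation $\Phi\in\mathbb R^{n\times D}$ is *orthogonal* if $\Phi^\top\Xi\Phi=I$. We write $W$ for its column span and $\Pi$ for the $\xi$-orthogonal projection onto $W$. The expected TD(0) update with step size $\beta$ is
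$$\theta_{t+1}=\theta_t-\beta\,(A_\Phi\theta_t-\Phi^\top\Xi r),\qquad A_\Phi=\Phi^\top\Xi A\Phi .$$
We call $\Phi$ *stable* if all eigenvalues of $A_\Phi$ have positive real part. In that case, for small $\beta$, the iterates converge from every starting point to $\theta^*=A_\Phi^{-1}\Phi^\top\Xi r$.

We measure distribution shift through the discounted occupancy of $\pi$ started from the data:
$$\mu^\top=(1-\gamma)\,\xi^\top\Psi,\qquad g=\mu/\xi,\qquad C=\max_i g_i .$$
The *density ratio* $g$ takes values in $[1/H,C]$. The *concentrability coefficient* $C$ lies between $1$ and $1/\min_i\xi_i$.

### 2.2 Known Routes to Stability

**Invariant Representations:** The invariance defect of $W$ is
$$\epsilon(W)=\max_{0\ne w\in W}\frac{\|(I-\Pi)Pw\|_\xi}{\|w\|_\xi}.$$
Ghosh and Bellemare (2020, Theorems 4.1 and 4.2) show that an orthogonal $\Phi$ is stable if $\epsilon(W)=0$. They also show stability if $P$ has an eigenbasis with $\xi$-condition number $\kappa$ and
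$$\epsilon(W)<\frac{1-\gamma}{\gamma\,\kappa}.\tag{1}$$
Later work learns Bellman-complete or bisimulation-based features (Chang et al., 2022; Pavse et al., 2025). Perdomo et al. (2023) and Wu et al. (2025) characterize when linear methods succeed on given features. Our question is how much features that fail must be enlarged.

**Restricted Representations:** Ghosh and Bellemare also prove stability when $\langle w,Aw\rangle_\xi>0$ for all nonzero $w\in W$. A violation of this condition cannot be repaired by adding features. Architectures based on averaging (Gordon, 1995; Wang, 2026) obtain stability by replacing the least-squares projection with maps that are nonexpansive in the supremum norm.

**Reweighted Updates:** The operator $\gamma P$ is a $\sqrt\gamma$-contraction in $\|\cdot\|_\mu$, so weighting updates by $g$ restores stability. This is the principle behind emphatic TD (Sutton et al., 2016; Hallak et al., 2016). The closest recent work is that of van der Laan and Kallus (2026a) on occupancy-weighted fitted Q-evaluation. They observe that weight errors and Bellman residuals interact multiplicatively. For unweighted updates, their weight error is the fixed quantity $1/g-1$. Our criteria instead measure how far multiplication by a weight moves the span, which can be small however large the shift is.

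## 3 Stability Analysis Beyond Invariance

We first give two criteria for a fixed orthogonal representation. All proofs are in Appendix B.

### 3.1 A Product Criterion

For a positive vector $h$, define a second defect
$$\epsilon_h(W)=\max_{0\neq w\in W}\frac{\|(I-\Pi)(hw)\|_\xi}{\|hw\|_\xi}\ \le 1 .$$

**Theorem 3.1.** *Let $\sigma=\|\Psi\|_\xi$. There is a positive vector $h$, depending only on $(P,\gamma,\xi)$, such that every orthogonal representation with*
$$\epsilon(W)\,\epsilon_h(W)<\frac1{\gamma\sigma}$$
*is stable. Moreover $\sigma\le H\sqrt C$, and $\sigma\le H\kappa$ whenever $P$ has an eigenbasis with condition number $\kappa$.*

Condition (1) therefore implies ours, and ours applies to every transition matrix. The version without the factor $\epsilon_h$ is a stability-radius bound of the kind known for positive systems (Son & Hinrichsen, 1996). The vector $h$ is a diagonal certificate as in Tanaka and Langbort (2011). The additional factor shows that $\epsilon(W)$ need not be small at all. This matters because making it small is expensive.

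**Proposition 3.1.** *Let $P$ be the cyclic shift on $n$ states, and let $\max_i\xi_i\le4\min_i\xi_i$. Then $C\le4$, and every $W$ containing the indicator of a state satisfies*
$$\dim W\ge\frac1{2\epsilon(W)+1/n}.$$

In this example, an invariant extension of one feature is the whole of $\mathbb R^n$. If $n\ge H$, an extension satisfying (1) needs more than $(H-1)/3$ features.

### 3.2 Balanced Representations

To obtain small extensions, we take the density ratio as the weight and let the tolerated defect depend on the value function. Define
$$\mathcal E(v)=\langle v,Av\rangle_\mu,\qquad a_i=1-\gamma P_{ii}\in[1/H,1],\qquad \nu=a\mu .$$
We call $\mathcal E(v)$ the *energy* of $v$. It is always at least $\|v\|_\mu^2/(2H)$, and it is much larger when $v$ changes quickly along transitions.

**Definition 3.1.** A subspace $W$ is **balanced** if every $w\in W$ satisfies
$$\big\|g^{-1}(I-\Pi)(gw)\big\|_\nu^2\le\tfrac18\,\mathcal E(w).$$

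**Theorem 3.2.** *Let $\Phi$ be an orthogonal representation whose span $W$ is balanced. Then every eigenvalue of $A_\Phi$ has real part at least $1/(4H)$, and for every reward*
$$\|Q^\pi-\Phi\theta^*\|_\mu\le7\sqrt H\,\min_{w\in W}\|Q^\pi-w\|_\mu .$$

With on-policy data $g\equiv1$, so every subspace is balanced. The classical on-policy bounds are $1/H$ for the eigenvalues and order $\sqrt H$ for the approximation factor. Balanced representations retain both off-policy, up to constants.

## 4 Extending Representations with Stability Guarantees

Throughout this section, $V\subseteq\mathbb R^n$ is an arbitrary subspace of dimension $d\geq1$. We look for a small balanced $W\supseteq V$.

### 4.1 Stratified Representations

The simplest construction partitions the states into *cells* on which $g$ is almost constant, and gives each cell its own copy of the features. The idea parallels stratification on the propensity score (Rosenbaum & Rubin, 1983) and the use of inverse propensities as regressors (Bang & Robins, 2005).

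**Proposition 4.1.** *Suppose that $\max_c g\le\big(1+\frac1{4\sqrt H}\big)\min_c g$ on every cell $c$ of a partition. Then $W=\bigoplus_c1_cV$ contains $V$ and is balanced. Such a partition exists with at most $1+5\sqrt H\log(CH)$ cells.*

### 4.2 Anchored Krylov Representations

Our main result replaces the factor $\sqrt H$ by a power of $\log H$.

**Theorem 4.1.** *For every $(P,\gamma,\xi)$ and every $d$-dimensional $V$, there is a balanced subspace $W\supseteq V$ with*
$$\dim W=O\big(d\,\log(2CH)\,\log^4(2H)\big).$$
*Consequently, every orthogonal basis $\Phi$ of $W$ is stable, the eigenvalues of $A_\Phi$ have real part at least $1/(4H)$, and for every reward*
$$\|Q^\pi-\Phi\theta^*\|_\mu\le7\sqrt H\,\min_{v\in V}\|Q^\pi-v\|_\mu .$$

The construction uses coarse cells, on which $g$ varies by a constant factor. Within each cell we rescale $g$ to a function $x$ with values in $[0,\frac12]$. We then form the features $v,xv,\dots,x^kv$ for $v\in V$ and $k\approx\log_2H$. This is a Krylov sequence generated by the density ratio rather than by the transition matrix.

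The last feature is tiny, but the span need not be nearly closed under $x$, because large coefficients can cancel. We therefore add to each new feature a small spike on selected *anchor* states. The anchors are chosen so that large coefficients force large energy, and Definition 3.1 tolerates a large defect in exactly that case. Cells without enough suitable anchors are represented in tabular form.

Two facts complete the argument. A determinant estimate shows that few states become tabular. The theorem of Marcus, Spielman and Srivastava (2015) then selects anchors in all remaining cells simultaneously.

### 4.3 A Lower Bound

**Theorem 4.2.** *Let $\gamma\in[\frac12,1)$, $C_0\ge2$ and $d\ge1$. There are $P$ and $\xi$ with $C\le C_0$, and a $d$-dimensional $V$, such that every stable orthogonal representation whose span contains $V$ has more than $\frac d9\log(C_0H)$ features.*

For each fixed $\gamma\geq\frac12$, the worst-case size of a stable orthogonal extension is thus of order exactly $d\log C$. Some growth with the horizon is unavoidable even when $C\le2$. Table 1 collects the bounds.

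| Requirement on the extension of $V$ | Number of features |
|---|---|
| Invariant | can be $n$, with $d=1$ and $C\le4$ |
| Approximately invariant, condition (1) | can be $\Omega(H)$, with $d=1$ and $C\le 4$ |
| Positive-definite | may not exist |
| Balanced (Theorem 4.1) | always $O(d\log(2CH)\log^4(2H))$ |
| Stable and orthogonal (Theorem 4.2) | can be $\Omega(d\log(CH))$ |

*Table 1. The cost of extending $d$ given features under each stability guarantee.*

## 5 Conclusion

We have shown that off-policy stability places no restriction on which value functions a representation may contain. Any features can be kept, at a cost in dimension that we determined up to a factor $\log^4(2H)$.

Several limitations remain. Our results concern expected updates for a fixed policy, and the constant in Theorem 4.1 is large. The lower bound covers orthogonal representations only, since other parametrizations act as preconditioners. Finally, Theorem 4.1 is an existence result that uses $P$ and $\xi$. Proposition 4.1 needs only approximate level sets of the density ratio, so combining it with ratio estimators (van der Laan & Kallus, 2026b) is a natural step towards learning such extensions from data.

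## References

- Baird, L. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.
- Bang, H. and Robins, J. Doubly robust estimation in missing data and causal inference models. *Biometrics*, 2005.
- Bownik, M. and Londner, I. On syndetic Riesz sequences. *Israel Journal of Mathematics*, 2019.
- Chang, J., Wang, K., Kallus, N., and Sun, W. Learning Bellman complete representations for offline policy evaluation. *ICML*, 2022.
- Ghosh, D. and Bellemare, M. G. Representations for stable off-policy reinforcement learning. *ICML*, 2020.
- Gordon, G. Stable function approximation in dynamic programming. *ICML*, 1995.
- Hallak, A., Tamar, A., Munos, R., and Mannor, S. Generalized emphatic temporal difference learning: Bias-variance analysis. *AAAI*, 2016.
- Kolter, J. Z. The fixed points of off-policy TD. *NeurIPS*, 2011.
- Marcus, A., Spielman, D., and Srivastava, N. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 2015.
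- Pavse, B., Chen, Y., Xie, Q., and Hanna, J. Stable offline value function learning with bisimulation-based representations. *ICML*, 2025.
- Perdomo, J., Krishnamurthy, A., Bartlett, P., and Kakade, S. A complete characterization of linear estimators for offline policy evaluation. *JMLR*, 2023.
- Rosenbaum, P. and Rubin, D. The central role of the propensity score in observational studies for causal effects. *Biometrika*, 1983.
- Son, N. K. and Hinrichsen, D. Robust stability of positive continuous time systems. *Numerical Functional Analysis and Optimization*, 1996.
- Sutton, R., Mahmood, A. R., and White, M. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 2016.
- Tanaka, T. and Langbort, C. The bounded real lemma for internally positive systems and H-infinity structured static state feedback. *IEEE Transactions on Automatic Control*, 2011.
- Tsitsiklis, J. and Van Roy, B. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.
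- van der Laan, L. and Kallus, N. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2026a.
- van der Laan, L. and Kallus, N. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026b.
- Wang, S. Q-learning with stable infinite-dimensional linear function approximation. arXiv:2608.22636, 2026.
- Wu, Z., Greenwald, A., and Parr, R. A unifying view of linear function approximation in off-policy reinforcement learning through matrix splitting and preconditioning. *NeurIPS*, 2025.

## A Linear Algebra and Energy Estimates

### A.1 Lyapunov Functions

**Lemma A.1.** *Let $\Phi$ be orthogonal and $h$ positive. If $\langle\Pi(hw),Aw\rangle_\xi\ge\alpha\langle hw,w\rangle_\xi$ for all $w\in W$, then every eigenvalue of $A_\Phi$ has real part at least $\alpha$.*

*Proof.* The matrix $G=\Phi^\top\Xi\operatorname{diag}(h)\Phi$ is symmetric positive definite. Since $\Pi=\Phi\Phi^\top\Xi$, the hypothesis for $w=\Phi\theta$ reads $\theta^\top GA_\Phi\theta\ge\alpha\,\theta^\top G\theta$. Suppose $A_\Phi z=\zeta z$ with $z\neq0$. Applying the inequality to the real and imaginary parts of $z$ gives
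$$\operatorname{Re}(\zeta)\,\bar z^\top Gz=\operatorname{Re}(\bar z^\top GA_\Phi z)\ge\alpha\,\bar z^\top Gz.\qquad\square$$

### A.2 Energy

Let $N=I-\operatorname{diag}(a)^{-1}A$. This matrix is nonnegative with zero diagonal, and
$$N\mathbf 1=\mathbf 1-\frac{1-\gamma}{a}<\mathbf 1,\qquad \nu^\top N=\nu^\top-(1-\gamma)\xi^\top<\nu^\top .\tag{2}$$

**Lemma A.2.** *For all $u,v\in\mathbb R^n$,*
$$\frac{\|v\|_\nu^2}{2H}\le\frac{\|v\|_\mu^2}{2H}\le\mathcal E(v)\le2\|v\|_\nu^2,\tag{3}$$
$$\max\big\{|\langle u,Av\rangle_\mu|,\ |\langle v,Au\rangle_\mu|\big\}\le\|u\|_\nu\sqrt{2\mathcal E(v)}.\tag{4}$$

*Proof.* Jensen's inequality and $\gamma\mu^\top P\le\mu^\top$ give $\|\gamma Pv\|_\mu^2\le\gamma\|v\|_\mu^2$. Hence $\mathcal E(v)\ge(1-\sqrt\gamma)\|v\|_\mu^2\ge\|v\|_\mu^2/(2H)$. The first inequality in (3) holds because $\nu\le\mu$.

By (2) and Cauchy–Schwarz, $\|Nv\|_\nu^2\le\sum_{i,j}\nu_iN_{ij}v_j^2\le\|v\|_\nu^2$. Since $\langle u,Av\rangle_\mu=\langle u,(I-N)v\rangle_\nu$, this gives the last inequality in (3). It also gives
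$$\|(I-N)v\|_\nu^2\le2\|v\|_\nu^2-2\langle v,Nv\rangle_\nu=2\mathcal E(v).$$
The same bound holds with $N$ replaced by its $\nu$-adjoint, and (4) follows by Cauchy–Schwarz. $\square$

### A.3 Pivots and Selection

Consider a positive definite quadratic form and an ordered basis. The *pivot* of a basis vector $b$ is the minimum of the form over $b+\operatorname{span}\{\text{earlier basis vectors}\}$. By Cholesky factorization, the product of the pivots is the determinant of the form in that basis. In particular, the product does not depend on the order.

We use the following result, in which $|\cdot|$ is the Euclidean norm.

**Theorem A.1** (Marcus, Spielman & Srivastava, 2015, Theorem 1.4)**.** *Let $\tau>0$, and let $v_1,\dots,v_m$ be independent, finitely supported random vectors in a finite-dimensional Hilbert space. Suppose $\sum_i\mathbb E\,v_iv_i^*=I$ and $\mathbb E|v_i|^2\le\tau$ for all $i$. Then $\|\sum_iv_iv_i^*\|\le(1+\sqrt\tau)^2$ with positive probability.*

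The next lemma is a finite form of the selector theorem of Bownik and Londner (2019). We derive it to fix the constants.

**Lemma A.3.** *Let $S$ be symmetric with $0\preceq S\preceq2I$ and $S_{ii}\ge\frac18$ for all $i$. Suppose its indices are partitioned into groups of size $4096$. Then there is a set $J$ with exactly one index from each group such that $S_{JJ}\succeq I/32$.*

*Proof.* Let $z_i$ be the columns of $(I-S/2)^{1/2}$, so that $|z_i|^2\le\frac{15}{16}\le(\frac{31}{32})^2$. Independently for each group, choose $i$ uniformly and take the vector $64z_i$. Add the columns of $(S/2)^{1/2}$ as deterministic vectors; these have norm at most $1$.

Theorem A.1 applies with $\tau=62^2$. It yields a choice $J$ with $64^2\,\|\sum_{i\in J}z_iz_i^\top\|\le63^2$. The Gram matrix of the chosen $z_i$ is $I-S_{JJ}/2$, which therefore has norm at most $63/64$. $\square$

## B Proofs

### Proof of Theorem 3.1

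In this proof, inner products, norms and adjoints are taken with respect to $\xi$. We construct a positive $h$ such that
$$\langle hv,Av\rangle\ge\frac{\|hv\|^2+\|v\|^2}{2\sigma}\qquad\text{for all }v.\tag{5}$$
The matrix $A$ is block diagonal over the connected components of the undirected graph of $P$, and the inverse of each block has norm at most $\sigma$. Inequality (5) can be summed over blocks, so we may assume that the graph is connected.

Entrywise, $\Psi\Psi^*\ge I+\gamma(P+P^*)$, so $\Psi\Psi^*$ is nonnegative and irreducible. By the Perron–Frobenius theorem, there is $x>0$ with $\Psi\Psi^*x=\sigma^2x$. Put $y=\Psi^*x/\sigma>0$, so that $Ax=y/\sigma$ and $A^*y=x/\sigma$. Let $h=y/x$, $\Lambda=\operatorname{diag}(h)$, and
$$Z=\Lambda A+A^*\Lambda-(\Lambda^2+I)/\sigma .$$
Then $Z$ is self-adjoint, its off-diagonal entries are nonpositive, and $Zx=0$. Therefore
$$\langle v,Zv\rangle=-\frac12\sum_{i\ne j}\xi_iZ_{ij}x_ix_j\Big(\frac{v_i}{x_i}-\frac{v_j}{x_j}\Big)^2\ge0,$$
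which is (5).

For $w\in W$ we have $(I-\Pi)Aw=-\gamma(I-\Pi)Pw$. Using (5),
$$\langle\Pi(hw),Aw\rangle=\langle hw,Aw\rangle+\gamma\big\langle(I-\Pi)(hw),(I-\Pi)Pw\big\rangle\ge\Big(\frac1\sigma-\gamma\,\epsilon(W)\,\epsilon_h(W)\Big)\|hw\|\,\|w\|.$$
The bracket is positive and $\|hw\|\|w\|\ge\langle hw,w\rangle$, so Lemma A.1 gives stability.

Finally, $\Psi/H$ is a stochastic matrix, so Jensen's inequality gives $\|\Psi v/H\|_\xi^2\le\|v\|_\mu^2\le C\|v\|_\xi^2$. The eigenvalues of $\Psi$ have modulus at most $H$, so diagonalizing gives $\sigma\le H\kappa$. $\square$

### Proof of Proposition 3.1

Each $\mu_i$ is an average of entries of $\xi$, so $C\le4$.

Let $D=\dim W$ and $\epsilon=\epsilon(W)$. Let $\Pi_0$ and $\Pi_1=P\Pi_0P^\top$ be the Euclidean projections onto $W$ and $PW$. Comparing the $\xi$-norm with the Euclidean norm gives $\|(I-\Pi_0)\Pi_1\|\le2\epsilon$. The two subspaces have equal dimension, so $\|\Pi_0(I-\Pi_1)\|=\|(I-\Pi_0)\Pi_1\|$, both being the sine of the largest principal angle. Hence
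$$\Pi_1-\Pi_0=(I-\Pi_0)\Pi_1-\Pi_0(I-\Pi_1)$$
has trace norm at most $4\epsilon D$.

The diagonal of $\Pi_1$ is that of $\Pi_0$ shifted by one place. The diagonal of $\Pi_0$ contains a $1$ and an entry at most $D/n$. Summing around the cycle,
$$2(1-D/n)\le\sum_i|(\Pi_1-\Pi_0)_{ii}|\le4\epsilon D.\qquad\square$$

### Proof of Theorem 3.2

For $w\in W$ put $u_w=g^{-1}(I-\Pi)(gw)$. For every $v$,
$$\langle\Pi(gw),Av\rangle_\xi=\langle w,Av\rangle_\mu-\langle u_w,Av\rangle_\mu.\tag{6}$$
Taking $v=w$ and using (3), (4) and balance,
$$\langle\Pi(gw),Aw\rangle_\xi\ge\mathcal E(w)-\sqrt{\mathcal E(w)/8}\,\sqrt{2\mathcal E(w)}=\frac{\mathcal E(w)}2\ge\frac{\langle gw,w\rangle_\xi}{4H}.\tag{7}$$
Lemma A.1 gives the eigenvalue bound.

Now fix $w_0\in W$, and put $e=Q^\pi-w_0$ and $w=\Phi\theta^*-w_0$. The fixed-point equation says that $\Pi Aw=\Pi Ae$. Hence (7), (6), (4) and (3) give
$$\frac{\mathcal E(w)}2\le\langle\Pi(gw),Ae\rangle_\xi\le\|e\|_\nu\sqrt{2\mathcal E(w)}+2\|u_w\|_\nu\|e\|_\nu\le\frac3{\sqrt2}\,\|e\|_\mu\sqrt{\mathcal E(w)}.$$
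So $\|w\|_\mu\le\sqrt{2H\mathcal E(w)}\le6\sqrt H\|e\|_\mu$. Since $Q^\pi-\Phi\theta^*=e-w$, the claim follows. $\square$

### Proof of Proposition 4.1

Write $\eta=1/(4\sqrt H)$ and $g_c=\min_cg$. Clearly $V\subseteq W$. Multiplication by $1_c$ is self-adjoint and preserves $W$, so it commutes with $\Pi$. For $w\in W$ we therefore have $1_c(I-\Pi)(gw)=(I-\Pi)(1_c(g-g_c)w)$, and
$$\|u_w\|_\nu^2\le\|u_w\|_\mu^2\le\sum_cg_c^{-1}\|1_c(g-g_c)w\|_\xi^2\le\eta^2\|w\|_\mu^2\le2H\eta^2\mathcal E(w)=\frac{\mathcal E(w)}8.$$
For the partition, group the states by the value of $\lfloor\log_{1+\eta}(Hg_i)\rfloor$. The count follows from $1\le Hg_i\le CH$ and $\log(1+\eta)\ge4\eta/5$. $\square$

### Two Lemmas for Theorem 4.1

Let $e_i=1_{\{i\}}/\sqrt{\nu_i}$. These vectors are $\nu$-orthonormal, and $\mathcal E(e_i)=1$. For a state $i\notin B$, define
$$p(i\mid B)=\min_{y\in\mathbb R^B}\mathcal E(e_i+y).$$
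By (3), this lies in $[1/(2H),1]$. The first lemma says that small pivots cannot greatly outnumber large ones.

**Lemma B.1.** *Let $F=\{i_1,i_2,\dots\}$ be an ordered set of states, and let $B_j=\{i_1,\dots,i_{j-1}\}$. Call $i_j$ a* root *if $p(i_j\mid B_j)>\frac14$. If there are $R$ roots, then $|F|\le R\log_2(4H)$.*

*Proof.* Let $\bar N$ be the average of $N$ and its $\nu$-adjoint. By (2), it is nonnegative with zero diagonal and row sums below one. It thus defines a Markov chain $(X_t)$ with killing, and we count being killed as leaving every set.

Since $\mathcal E(v)=\langle v,(I-\bar N)v\rangle_\nu$, the Schur complement formula gives
$$p(i\mid B)=1-\bar N_{iB}(I-\bar N_{BB})^{-1}\bar N_{Bi}=1-\Pr\nolimits_i(X_{\tau_B}=i),\tag{8}$$
where $\tau_B=\min\{t\ge1:X_t\notin B\}$.

Let $\alpha_j$ be the probability that the chain started at $i_j$ visits a root, time zero included, before leaving $B_{j+1}$. We show by induction that $\alpha_j\ge\frac23$. For a root, and in particular for $i_1$, we have $\alpha_j=1$.

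Suppose $i_j$ is not a root, and run the chain from $i_j$ until time $\tau=\tau_{B_j}$. Let $s$ be the probability that it visits a root before time $\tau$. Let $b$ be the probability that it visits none before time $\tau$ and $X_\tau\ne i_j$.

By (8), $\Pr(X_\tau=i_j)\ge\frac34$, so $b\le\frac14$. The chain has no self-loops, so also $\Pr(X_1\in B_j)\ge\frac34$. If $X_1=i_l$ with $l<j$, then $B_{l+1}\subseteq B_j$ and the induction hypothesis applies. Hence $s\ge\frac34\cdot\frac23=\frac12$. The strong Markov property gives $\alpha_j=s+(1-s-b)\alpha_j$, so $\alpha_j=s/(s+b)\ge\frac23$. This completes the induction.

Let $Y$ be the set of non-roots, and take $i_j\in Y$. The chain returns to $i_j$ through $B_j\cap Y$ with probability $1-s-b\le\frac12$. By (8), $p(i_j\mid B_j\cap Y)\ge\frac12$.

We now compute the determinant of $\mathcal E$ on $\mathbb R^F$, in the basis $(e_i)$, in two orders. The original order shows that it is at most $4^{-|Y|}$. Listing $Y$ first, in its original order, and the roots afterwards shows that it is at least $2^{-|Y|}(2H)^{-R}$. Thus $|Y|\le R\log_2(2H)$, and $|F|=|Y|+R\le R\log_2(4H)$. $\square$

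The second lemma produces the tabular set $F$ and the anchors $J$.

**Lemma B.2.** *Let the states be partitioned into $L$ cells. Let $\mathcal U$ be an $m$-dimensional Euclidean space, and let $K:\mathcal U\to\mathbb R^n$ be linear with $\|Kf\|_\nu\le2|f|$. Let $0<\lambda\le1$, and let $M\ge1$ be an integer. Then there are a union of cells $F$, and a set $J$ consisting of exactly $M$ states from each cell outside $F$, such that*
$$|F|\le\big(4096\,LM+m\log_2(9/\lambda)\big)\log_2(4H)\tag{9}$$
*and*
$$\mathcal E(Kf+y+t)+\lambda|f|^2\ge\tfrac1{32}\|t\|_\nu^2\qquad\text{for all }f\in\mathcal U,\ y\in\mathbb R^F,\ t\in\mathbb R^J.\tag{10}$$

*Proof.* For $i\notin B$, let
$$q(i\mid B)=\min_{f\in\mathcal U,\ y\in\mathbb R^B}\ \big\{\mathcal E(e_i+y+Kf)+\lambda|f|^2\big\} .$$
This is at most $p(i\mid B)$, and it does not increase as $B$ grows.

Start with $F=\emptyset$. While some cell outside $F$ has fewer than $4096M$ states with $q(i\mid F)\ge\frac18$, append all states of that cell to $F$, in any order. Let $i_1,i_2,\dots$ be the resulting order on the final set $F$. Put $p_j=p(i_j\mid B_j)$ and $q_j=q(i_j\mid B_j)$. By monotonicity of $q$, at most $4096LM$ indices have $q_j\ge\frac18$.

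*Proof of (9).* Consider the positive definite form $\mathcal E(Kf+y)+\lambda|f|^2$ on $\mathcal U\times\mathbb R^F$. As a basis, take an orthonormal basis of $\mathcal U$ together with the $e_{i_j}$.

If $\mathcal U$ is listed first, its pivots are at most $8+\lambda\le9$ by (3), and the remaining pivots are the $q_j$. If $\mathcal U$ is listed last, the first pivots are the $p_j$, and those of $\mathcal U$ are at least $\lambda$. Therefore
$$\prod_j\frac{p_j}{q_j}\le(9/\lambda)^m .$$
Every factor is at least $1$, and each root with $q_j<\frac18$ contributes a factor above $2$. So there are at most $4096LM+m\log_2(9/\lambda)$ roots, and Lemma B.1 gives (9).

*Proof of (10).* If no cell remains outside $F$, take $J=\emptyset$. Otherwise, choose in each remaining cell $4096M$ states with $q(i\mid F)\ge\frac18$, and split them into $M$ groups of size $4096$. On vectors $t$ supported on the chosen states, consider the quadratic form
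$$t\mapsto\min_{f\in\mathcal U,\ y\in\mathbb R^F}\ \big\{\mathcal E(t+y+Kf)+\lambda|f|^2\big\} .$$
Its matrix $S$ in the basis $(e_i)$ satisfies $0\preceq S\preceq2I$ by (3), and $S_{ii}=q(i\mid F)\ge\frac18$. Lemma A.3 provides $J$. $\square$

### Proof of Theorem 4.1

Set
$$\eta=\tfrac1{500},\qquad\delta=H^{-1/2},\qquad k=\lceil\log_2H\rceil\geq1,\qquad\lambda=\delta^2/576 .$$

**Step 1: Cells.** Partition the states according to the pair $\big(\lfloor\log_{1+\eta}(Hg_i)\rfloor,\ \lfloor\log_2(Ha_i)\rfloor\big)$. The number of cells is $L=O(\log(2CH)\log(2H))$.

Let $g_c$ and $a_c$ be the minima of $g$ and $a$ on the cell $c$. Define $x\in\mathbb R^n$ by $g_i=g_c(1+2\eta x_i)$ for $i\in c$. Then
$$0\le x_i\le\tfrac12,\qquad a_cg_c\le\nu_i/\xi_i\le3a_cg_c\qquad(i\in c).\tag{11}$$

**Step 2: The subspace.** Let $U=\bigoplus_c1_cV$ and $\mathcal U=U^{k+1}$. For $f=(f_0,\dots,f_k)\in\mathcal U$, put
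$$|f|^2=\sum_{j=0}^k\|f_j\|_\nu^2,\qquad|f|_+^2=\sum_{j=1}^k\|f_j\|_\nu^2,\qquad Kf=f_0+\sum_{j=1}^kx^jf_j .$$
Then $m=\dim\mathcal U\le Ld(k+1)$, and $\|Kf\|_\nu\le2|f|$ by (11). Apply Lemma B.2 with $M=dk$ to obtain $F$ and $J$. Let $\mathcal U'$ consist of those $f\in\mathcal U$ whose components all vanish on $F$.

For each cell $c$ outside $F$, the space $(1_cV)^k$ has dimension at most $dk=|J\cap c|$. Fix a linear map $T_c:(1_cV)^k\to\mathbb R^{J\cap c}$ that is isometric for the $\nu$-norms. For $f\in\mathcal U'$ let
$$Tf=\sum_{c\not\subseteq F}T_c(1_cf_1,\dots,1_cf_k),$$
so that $\|Tf\|_\nu=|f|_+$. Define
$$W=\{Kf+\delta Tf+y:\ f\in\mathcal U',\ y\in\mathbb R^F\}.$$

Any $v\in V$ is obtained from $f=(v-1_Fv,0,\dots,0)$ and $y=1_Fv$. Here $f\in\mathcal U'$ because $F$ is a union of cells. So $V\subseteq W$.

The maps $K$ and $T$ commute with multiplication by each $1_c$. Hence $1_cW\subseteq W$, and $\Pi$ commutes with $1_c$. By (9),
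$$\dim W\le m+|F|=O\big(Ldk\log^2(2H)\big)=O\big(d\log(2CH)\log^4(2H)\big).$$

It remains to show that $W$ is balanced. Fix $w=Kf+\delta Tf+y\in W$.

**Step 3: Energy controls the coefficients.** The vector $f_0$ vanishes on $F$, and outside $F$ it equals $w-\sum_{j\ge1}x^jf_j-\delta Tf$. Hence $\|f_0\|_\nu\le\|w\|_\nu+2|f|_+$, and
$$|f|^2\le2\|w\|_\nu^2+9|f|_+^2 .$$
By (3), $\delta^2\|w\|_\nu^2\le2\mathcal E(w)$. By (10) with $t=\delta Tf$, we have $\delta^2|f|_+^2\le32\big(\mathcal E(w)+\lambda|f|^2\big)$. Together these give
$$\delta^2|f|^2\le292\,\mathcal E(w)+288\lambda|f|^2.$$
Since $288\lambda=\delta^2/2$,
$$\delta^2|f|^2\le584\,\mathcal E(w).\tag{12}$$

**Step 4: Near closure under $x$.** Let $f'=(0,f_0,\dots,f_{k-1})\in\mathcal U'$ and $w'=Kf'+\delta Tf'+xy\in W$. Then
$$xw-w'=x^{k+1}f_k+\delta\,x\,Tf-\delta\,Tf' .$$
Since $2^{-k}\le\delta$, the three terms have $\nu$-norms at most $\frac\delta2|f|$, $\frac\delta2|f|$ and $\delta|f|$. By (12),
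$$\|xw-w'\|_\nu^2\le4\delta^2|f|^2\le2336\,\mathcal E(w).\tag{13}$$

**Step 5: Balance.** On a cell $c$ we have $gw=g_cw+2\eta g_c\,xw$, and both $1_cw$ and $1_cw'$ lie in $W$. So $u_w=g^{-1}(I-\Pi)(gw)$ satisfies
$$1_cu_w=2\eta\,\frac{g_c}g\,(I-\Pi)\big(1_c(xw-w')\big).$$
This vector is supported on $c$, where $g_c/g\le1$. Using (11) twice, and the fact that $I-\Pi$ is nonexpansive in $\|\cdot\|_\xi$,
$$\|1_cu_w\|_\nu^2\le12\eta^2a_cg_c\,\|1_c(xw-w')\|_\xi^2\le12\eta^2\|1_c(xw-w')\|_\nu^2 .$$
Summing over cells and applying (13),
$$\|u_w\|_\nu^2\le\frac{12\cdot2336}{500^2}\,\mathcal E(w)\le\frac18\,\mathcal E(w).$$
Thus $W$ is balanced. The remaining claims follow from Theorem 3.2 and $V\subseteq W$. $\square$

### Proof of Theorem 4.2

Let $\ell=1+\lfloor\log_9(C_0H)\rfloor$. Take $d$ disjoint blocks, each with states $1,\dots,\ell$, and one absorbing state $*$. Within a block, set $P_{ij}=\gamma^{-1}3^{-(j-i)}$ for $j>i$. In each row these entries sum to less than $1/(2\gamma)\le1$, and the remaining probability goes to $*$. Let $\xi_*=\frac12$, and give state $i$ of each block a mass proportional to $9^{-i}$, with total mass $\frac12$ over all blocks.

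*Concentrability.* We have $g_*\le2$. Within a block, the equation $\mu^\top A=(1-\gamma)\xi^\top$ reads
$$g_j=\frac1H+\sum_{i<j}3^{j-i}g_i.$$
Thus $Hg_1=1$, and by induction $Hg_j\le1+\frac12\,9^{j-1}\le9^{j-1}$ for $j\ge2$. Since $9^{\ell-1}\le C_0H$, we obtain $C\le C_0$.

*Instability of small extensions.* Let $\tilde A=\Xi^{1/2}A\,\Xi^{-1/2}$. On each block, $\tilde A$ is upper triangular with $1$ on the diagonal and $-1$ above it. Its symmetric part there is $\frac32I-\frac12\mathbf 1\mathbf 1^\top$. Also $\tilde A_{**}=1-\gamma$.

The only other nonzero entries are $\tilde A_{i*}=-\gamma P_{i*}\sqrt{\xi_i/\xi_*}$ for $i\neq *$. They form a vector of Euclidean norm at most $1$, so they contribute a matrix of norm at most $\frac12$ to the symmetric part. Let $\tilde V$ be the span of the $d$ block indicators, with Euclidean projection $\Pi_{\tilde V}$. We have shown that
$$\tfrac12(\tilde A+\tilde A^\top)\preceq2I-\tfrac\ell2\,\Pi_{\tilde V}.$$

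Set $V=\Xi^{-1/2}\tilde V$, and let $\Phi$ be an orthogonal representation with $D$ features whose span contains $V$. Then $\tilde\Phi=\Xi^{1/2}\Phi$ has orthonormal columns, its span contains $\tilde V$, and $A_\Phi=\tilde\Phi^\top\tilde A\tilde\Phi$. Hence
$$\operatorname{tr}A_\Phi\le2D-\frac{\ell d}2.$$
Stability requires a positive trace, so
$$D>\frac{\ell d}4>\frac{d\log(C_0H)}{4\log9}>\frac d9\log(C_0H).\qquad\square$$
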